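# From $n\log n$ to $n^{3/2}$: The Critical Gain of Complete Coverage by Biased Min-Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased min-consensus can steer a robot through every node of a graph: the unvisited nodes act as leaders, and the robot follows the parent pointers. We ask what happens when the robot does not wait for the protocol to converge. The graph is connected and undirected, with $n$ nodes and edge weights in $[1,W]$. The robot crosses one edge per unit time, and the protocol has time constant $\varepsilon$. For every fixed $\varepsilon$ and $W$, we determine the order of the cover time in the worst case over graphs, starting nodes and tie-breaking. It is $\Theta(n\log n)$ if $\varepsilon<1$ or $W=1$, and $\Theta(n^{3/2})$ if $\varepsilon\ge1$ and $W>1$. Thus a critical gain appears as soon as the weights may differ, however slightly. The slow case occurs on trees of maximum degree three, under every tie-breaking rule. The upper bounds rest on two differential inequalities for the transient of the protocol, whose constants do not depend on the size of the graph.

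## I. Introduction

Consensus protocols solve global problems by exchanges between neighbors. Zhang and Li [1] added the edge weights to min-consensus as a bias, and showed that the states converge to the distances from a set of leaders. Later work on this protocol and its discrete-time form has treated perturbations [2], asynchrony [3], prescribed-time convergence [4], [5] and early termination [6]. These results concern the distances to a given set of leaders.

The last application in [1] is of a different kind. In complete coverage, the leaders are the positions that a robot has not yet visited. The robot repeatedly travels to the nearest leader, which then becomes a follower. The protocol drives the robot, and the robot changes the equilibrium of the protocol. The procedure in [1] takes a shortest path to be available for each trip. At a finite gain, however, a robot that keeps moving follows pointers that may be out of date. How fast must the protocol be, and what is lost if it is too slow?

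Related settings are well understood. With exact distances, the robot performs the nearest unvisited vertex walk. Its worst-case length is $\Theta(n\log n)$ for bounded weights [7], [8], and Aldous [9] bounds it by covering numbers. If only the node under the robot is updated, one obtains learning real-time search [10], for which the standard bound is $O(nD)$ on a graph of diameter $D$ [11].

The closest work is that of Pritchard [12]. He couples an agent to one synchronous Bellman–Ford round per iteration on an unweighted graph, and the agent waits whenever no neighbor has a smaller label. He observes that this gives exact nearest neighbor tours in $O(n\log n)$ iterations, and proves an $O(n^2)$ bound under edge failures. We are not aware of a cover time bound for the continuous protocol, or of a threshold in the relative speed of robot and protocol. Depth-first search needs only $2(n-1)$ moves, but it must record its route. Our subject is the feedback law, in which the robot remembers nothing.

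Section II fixes notation. Section III defines the closed loop and establishes its properties. Section IV proves the upper bounds, Section V gives matching examples, and Section VI concludes. For fixed $\varepsilon$ and weights in a fixed interval $[1,W]$, the contributions are the following.

1. If $\varepsilon<1$, or if all weights equal $1$, the robot reaches a new node within a constant multiple of the least possible number of moves. The cover time is $O(n(1+\log D))$.
2. For every $\varepsilon$, the cover time is $O(n\sqrt D)$.
3. As functions of $n$, both bounds are attained. In particular, $\Omega(n^{3/2})$ moves can be needed whenever $W>1$ and $\varepsilon\ge1$, including the critical value $\varepsilon=1$.

## II. Background

### A. Graphs and Notation

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a connected undirected graph with $n\ge2$ nodes and edge weights $w_{ij}=w_{ji}\in[1,W]$. The neighbor set of node $i$ is $\mathbb N(i)$. The diameter $D$ is measured in hops. For real $r\ge0$, let $V(r)$ be the least number of nodes in a ball of radius $r$ hops. Connectivity gives $V(r)\ge\max\{1,r\}$ for $r\le D$.

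We write $z_+=\max\{z,0\}$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\varepsilon$ and $W$. If $Z_\lambda$ is a Poisson variable of mean $\lambda$ and $f$ grows at most linearly, then

$$\frac{d}{d\lambda}\mathrm E f(Z_\lambda)=\mathrm E f(Z_\lambda+1)-\mathrm E f(Z_\lambda).\tag{1}$$

### B. Biased Min-Consensus

We call $x_j+w_{ij}$ the *offer* of node $j$ to its neighbor $i$. Put

$$F_i(\mathbf x)=\min_{j\in\mathbb N(i)}\{x_j+w_{ij}\},$$

and let $\mathbb P(i)$ be the set of minimizers, the *parents* of $i$. With leader set $\mathbb S_1$ and follower set $\mathbb S_2$, the protocol of [1] is

$$x_i=0\quad(i\in\mathbb S_1),\qquad \varepsilon\dot x_i=F_i(\mathbf x)-x_i\quad(i\in\mathbb S_2).\tag{2}$$

We use the following result [13]. If a continuous vector field is affine on each cell of a finite polyhedral subdivision, then every bounded time interval splits into finitely many intervals, on each of which a given trajectory stays in one cell.

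Trajectories of (2) are therefore piecewise analytic. For every node we may choose a parent $\pi(i)\in\mathbb P(i)$ that is right-continuous in time and changes finitely often on bounded intervals. All time derivatives below are right derivatives.

## III. Coverage in Closed Loop

### A. Protocol

The robot makes one move per unit time. We rescale time so that the protocol has unit rate and the moves are $h=1/\varepsilon$ apart.

*Definition 1 (Closed-loop coverage):* Let $\tau_i$ be the time at which the robot first occupies node $i$. The node is a leader before $\tau_i$ and a follower from then on, so that

$$x_i(t)=0\quad(t\le\tau_i),\qquad \dot x_i=F_i(\mathbf x)-x_i\quad(t\ge\tau_i).\tag{3}$$

After spending time $h$ at a node $i$, the robot moves instantaneously to any current member of $\mathbb P(i)$. The *cover time* $T$ is the number of moves until all nodes have been visited.

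*Definition 2 (Leg):* A *leg* consists of the moves from one first visit to the next. When discussing a leg, we shift time so that it starts at $t=0$. Its positions are $p_0,\dots,p_K$, where $p_k$ is reached at time $kh$. The hop distance from $p_0$ to the nearest unvisited node is $d$. The *level* of the robot is $\ell_k=x_{p_k}(kh)$.

The leader set is constant for $0\le t<Kh$. We allow $K=\infty$ until Lemma 4 excludes it.

### B. Properties

Write $e_i=\dot x_i$ and $a_i=\dot e_i$.

*Lemma 1:* For every node $i$ and neighbor $j$,

$$0\le e_i\le x_j+w_{ij}-x_i.$$

Consequently, $|x_i-x_j|\le w_{ij}$, $e_i+e_j\le2w_{ij}$ and $e_i\le 2W$. Moreover, $x_i$ is at most the weighted distance from $i$ to any node of state zero.

*Proof:* Fix the visit times of the run. Then (3) is equivalent to

$$x_i(t)=\int_0^{(t-\tau_i)_+}\exp(-r)\,F_i(\mathbf x(t-r))\,dr.$$

Each $F_i$ is Lipschitz, monotone, and positive on nonnegative vectors. The Picard iterates starting from zero are thus nonnegative and nondecreasing in $t$, and so is their limit. Hence $e_i\ge0$. The upper bound follows from (3) for a follower, and from $e_i=x_i=0$ for a leader. The other statements are immediate consequences. $\square$

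Define

$$\mathcal Lf_i=\dot f_i+f_i-f_{\pi(i)}.$$

This operator has the usual maximum principle.

*Lemma 2:* Let the functions $f_i$ be piecewise $C^1$ on an interval starting at $t_0$, with only downward jumps and $f_i(t_0)\le M$. Suppose that each node satisfies either $f_i\le M$ throughout or $\mathcal Lf_i\le0$ throughout. Then $f_i\le M$ throughout for every $i$.

*Proof:* The function $\mu=\max_i(f_i-M)_+$ satisfies $\mu(t)\le\int_{t_0}^t\exp(r-t)\mu(r)\,dr$. Gronwall's inequality gives $\mu=0$. $\square$

Except when a neighbor of $i$ is first visited, $F_i$ is locally a minimum of $C^1$ functions of time. Its right and left derivatives are then, respectively,

$$e_{\pi(i)}=\min_{j\in\mathbb P(i)}e_j\qquad\text{and}\qquad\max_{j\in\mathbb P(i)}e_j.\tag{4}$$

For a follower, differentiating (3) gives $a_i=e_{\pi(i)}-e_i$, the identity behind the stability proof in [1]. By (4), $a_i$ jumps only downward during a leg. Between changes of parents, followers satisfy

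$$\mathcal Lx_i=w_{i\pi(i)},\qquad\mathcal Le_i=0,\qquad\mathcal La_i=0.\tag{5}$$

The next lemma is the main tool. Its first estimate uses Bernstein's method for parabolic equations. The second is in the spirit of the Li–Yau inequality [14], and it uses the symmetry of the weights.

*Lemma 3:* During a leg, for every node $i$ and $0<t<Kh$,

$$a_i\le\frac{2W}{\sqrt t},\tag{6}$$

$$a_i+2e_i\le\frac{2x_i}{t}.\tag{7}$$

*Proof:* Leaders have $x_i=e_i=a_i=0$. For a follower, (5) gives

$$\mathcal L(e^2)_i=-(e_{\pi(i)}-e_i)^2=-a_i^2.$$

Since $z\mapsto z_+^2$ is convex and $C^1$, (5) also gives $\mathcal L(a_+^2)_i\le0$. Hence $f=e^2+t\,a_+^2$ satisfies $\mathcal Lf_i\le(a_i)_+^2-a_i^2\le0$. It jumps only downward and starts at most $4W^2$. Lemma 2 yields (6).

Next let $f=t(a+2e)-2x$. By (5) and Lemma 1, followers satisfy

$$\mathcal Lf_i=a_i+2e_i-2w_{i\pi(i)}=e_i+e_{\pi(i)}-2w_{i\pi(i)}\le0.$$

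This function also jumps only downward, and it starts at most $0$. Lemma 2 yields (7). $\square$

We now follow the robot, with the accounting customary in real-time search [10], [11]. For $k<K$, let $\omega_k$ be the weight of the edge from $p_k$ to $p_{k+1}$, and put

$$\sigma_k=\int_{kh}^{(k+1)h}e_{p_k}(t)\,dt+e_{p_k}((k+1)h),\qquad B=2W(h+1).$$

At the moment of the move, $x_{p_{k+1}}+\omega_k=x_{p_k}+e_{p_k}$. Therefore

$$\ell_0=0,\qquad\ell_{k+1}=\ell_k+\sigma_k-\omega_k,\qquad0\le\sigma_k\le B.\tag{8}$$

In particular, $\ell_k\le Bk$.

*Lemma 4:* For $1\le k<K$,

$$\sigma_k\le(1+\varepsilon)\frac{\ell_k}{k}+\frac{C}{\sqrt k}.\tag{9}$$

If $\Lambda\ge1$ and $\ell_k\le\Lambda$ for all $k<K$, then $K\le C\Lambda$. In particular, every leg has $K\le CD$.

*Proof:* For $t\ge4$, integrate (7) over $[t-\sqrt t,t]$ with the integrating factor $\exp(2t)$. Since $x_i$ is nondecreasing,

$$e_i(t)\le2W\exp(-2\sqrt t)+\frac{x_i(t)}{t-\sqrt t}.$$

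Take $i=p_k$ and $kh\le t\le(k+1)h$. Then $x_i(t)\le\ell_k+B\le B(k+1)$, so

$$e_i(t)\le\frac{\ell_k}{kh}+\frac{C}{\sqrt k}.$$

Enlarging $C$ covers the case $kh<4$. As $(h+1)/h=1+\varepsilon$, this proves (9).

If all levels are at most $\Lambda$, then (9) gives $\sigma_k\le1/2$ for $k\ge C\Lambda$. By (8), each further move lowers the level by at least $1/2$, which can happen at most $2\Lambda$ times. Finally, Lemma 1 allows $\Lambda=WD$. $\square$

### C. Legs Under a Fast Protocol

*Lemma 5:* If $\varepsilon<1$, then every leg has $K\le Cd$.

*Proof:* Put $z_k=\ell_k+Wd+\sum_{j<k}\omega_j$. The last two terms bound the weighted distance from $p_k$ to a leader. Lemma 1 and (8) give

$$z_k\ge2\ell_k,\qquad z_k\ge k,\qquad z_{k+1}=z_k+\sigma_k.$$

Fix $\gamma$ with $(1+\varepsilon)/2<\gamma<1$. By (9), there is a constant integer $k_0$ such that $z_{k+1}\le(1+\gamma/k)z_k$ for $k_0\le k<K$. Let $m=\max\{k_0,d\}$, so that $z_m\le(W+B)m$. If $K>m$, then

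$$K\le z_K\le Cm(K/m)^\gamma.$$

Since $\gamma<1$, the ratio $K/m$ is bounded by a constant. $\square$

### D. Legs Under Equal Weights

In this subsection $W=1$. Visited neighbors have positive states at the time of a move. The robot therefore moves to an unvisited neighbor whenever it has one, and may choose any of them.

Fix a leg and define the continuous functions

$$U_i(t)=t-\tfrac12\bigl(x_i+x_{\pi(i)}\bigr).$$

They are also defined for $t<0$, all states being zero before the run begins. Lemma 1 gives

$$U_i\le t,\qquad|U_i-(t-x_i)|\le\tfrac12,\qquad\dot U_i=1-\tfrac12(e_i+e_{\pi(i)})\ge0.\tag{10}$$

For any parent $j$ of $i$, we have $U_j-U_i=(x_i-x_{\pi(j)})/2\ge0$. If both nodes are followers, this difference equals $1-(e_i+e_j)/2$.

Let $\bar\tau_i$ be the latest first-visit time among $i$ and its neighbors. Before $\bar\tau_i$, one of $e_i,e_{\pi(i)}$ is zero and the other is at most $1$. Thus $\dot U_i\ge1/2$ there. From $\bar\tau_i$ on,

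$$\dot U_i=Y_i-U_i,\qquad\text{where }Y_i=U_{\pi(i)}.\tag{11}$$

By (4), $Y_i$ jumps only upward after $\bar\tau_i$, and its left limit is $\min_{j\in\mathbb P(i)}U_j$. In particular, $Y_i$ is nondecreasing there.

For each node $j$ with $\tau_j\le0$, call the number $U_j(\tau_j)$ a *mark*. It lies in $[\tau_j-1/2,\tau_j]$. If $\bar\tau_i\le0$, then at time $\bar\tau_i$ the interval $[U_i,Y_i]$ contains a mark. Indeed, the node just visited is either $i$ itself or the only neighbor of $i$ with state zero.

Given $\alpha\ge-1/2$, let $\beta$ be the least mark greater than $\alpha$, or $\infty$ if there is none. For integers $k$ and $t\ge-1$, put

$$\phi_k(t)=\alpha+\mathrm E\min\bigl\{\tfrac12(Z_{t+1}-k)_+,\ \beta-\alpha\bigr\}.$$

By (1), $\dot\phi_k=\phi_{k-1}-\phi_k\in[0,1/2]$. Also, $\alpha<\phi_k\le\beta$ for $t>-1$. We compare $U$ with these profiles by a single-crossing argument of Sturm type.

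*Lemma 6:* If $U_{p_m}\ge\phi_k$ at time $(m+1)h$, then $U_{p_{m+j}}\ge\phi_{k-j}$ at time $(m+j)h$, for every $j\ge1$ with $m+j<K$.

*Proof:* Call an inequality *persistent* if, once true in $(-1,Kh)$, it stays true in that interval. We show by induction on $k$ that $U_i\ge\phi_k$ is persistent for every $i$. For all sufficiently negative $k$, either $\phi_k\equiv\beta$ or $\phi_k>Kh$ throughout. In both cases persistence follows from (10).

Assume the claim for $k-1$. After $\bar\tau_i$, the function $Y_i$ is piecewise equal to some $U_j$ and jumps only upward. Hence $Y_i\ge\phi_{k-1}$ is persistent from $\bar\tau_i$ on.

Let $f=U_i-\phi_k$ and $t_1=\max\{-1,\bar\tau_i\}$. We have $f(-1)<0$, and $f$ is nondecreasing on $[-1,t_1]$. This settles the case $t_1\ge Kh$. Otherwise $t_1\le0$, and after $t_1$ equation (11) gives

$$\frac d{dt}\bigl(\exp(t)f\bigr)=\exp(t)\,(Y_i-\phi_{k-1}).\tag{12}$$

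There are two cases.

- Suppose $f(t_1)\ge0$. Then $t_1=\bar\tau_i>-1$ and $U_i(t_1)>\alpha$. The mark in $[U_i,Y_i]$ exceeds $\alpha$, so $Y_i\ge\beta\ge\phi_{k-1}$ at $t_1$.
- Suppose $f(t_1)<0$ and $f(t)\ge0$ at a later time $t$. By (12), $Y_i>\phi_{k-1}$ at some time in $(t_1,t)$.

In either case $Y_i\ge\phi_{k-1}$ from then on, and (12) keeps $f$ nonnegative once it is so. This completes the induction.

The two cases also show the following. If $\bar\tau_i<t<Kh$ and $U_i(t)\ge\phi_k(t)$, then the left limit of $Y_i$ at $t$ is at least $\phi_{k-1}(t)$. Thus every parent $j$ of $i$ has $U_j(t)\ge\phi_{k-1}(t)$. A move that does not end the leg starts at a node with $\bar\tau_i\le0$. The lemma follows by using this fact at each move, and persistence between moves. $\square$

*Lemma 7:* If $W=1$, then for every $\varepsilon>0$ every leg has $K\le Cd$.

*Proof:* By Lemma 5 we may assume $h\le1$. The numbers $u_m=U_{p_m}(mh)$ are nondecreasing, and $u_0\ge-1/2$. Take an integer $m$ with $mh\ge d+2+1/h$ and $m+1<K$. Let $i=p_m$, so that $\bar\tau_i\le0$.

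We first bound the growth of $U_i$ from below. Since $Y_i$ is nondecreasing, (11) shows that $\exp(t)\dot U_i$ is nondecreasing after $\bar\tau_i$. Hence

$$U_i(t)-U_i(t')\le\exp(t-t')\,\dot U_i(t)\qquad(\bar\tau_i\le t'\le t).$$

For $t\ge mh$, the left side is at least $1/2$ for a suitable $t'\in\{-1,0\}$:

- If $\bar\tau_i\le-1$, take $t'=-1$. Then $U_i(t')\le-1$ and $U_i(t)\ge u_m\ge-1/2$.
- Otherwise $i$ is within $1+1/h$ hops of $p_0$, so $x_i\le d+1+1/h$. Then (10) gives $U_i(t)\ge1/2$ and $U_i(0)\le0$. Take $t'=0$.

Set $\alpha=u_m$ and $\lambda=(m+1)h+1$. At time $(m+1)h$ we obtain

$$U_i\ge\alpha+\tfrac h2\exp(-\lambda),\qquad\phi_k\le\alpha+\tfrac12\mathrm E\exp(Z_\lambda-k)\le\alpha+\tfrac12\exp(2\lambda-k).$$

Lemma 6 therefore applies with $k=\lceil3\lambda+\ln(1/h)\rceil\le Cm$.

If $\beta<\infty$, then $\beta-\alpha\le1/2$ and $\phi_{-1}\equiv\beta$. So either $K\le m+k+1$, or $u_{m+k+1}\ge\beta$. In the latter case we repeat the argument with $m+k+1$ in place of $m$. At most $1+1/(2h)$ marks exceed $-1/2$, so the number of repetitions is bounded by a constant. Starting from the least admissible $m$, we either get $K\le Cd$ or reach an index $m\le Cd$ with $\beta=\infty$.

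In this last case, Lemma 6 gives

$$u_{m+j}\ge\alpha+\tfrac12\bigl((m+j)h+1-k+j\bigr)\qquad(j\ge1,\ m+j<K).$$

By (10), $\alpha\ge-1/2$ and $h\le1$,

$$\ell_{m+j}\le\tfrac12\bigl((m+j)h-j+k+1\bigr)\le\tfrac12(m+k+1)\le Cd.$$

The earlier levels are at most $Bm\le Cd$. Lemma 4 now gives $K\le Cd$. $\square$

## IV. Upper Bounds on the Cover Time

The first bound follows from the leg estimates by the packing argument used for nearest neighbor walks [9], [12].

*Theorem 1:* If $\varepsilon<1$ or $W=1$, then

$$T\le Cn\int_0^D\frac{dr}{V(r)}\le Cn(1+\ln D).$$

*Proof:* The starting nodes of two legs with $d>r$ are more than $r$ hops apart, because the later one was unvisited when the earlier leg began. There are thus at most $n/V(r/2)$ such legs. The sum of $d$ over all legs is therefore at most

$$n\int_0^D\frac{dr}{V(r/2)}\le2n\int_0^D\frac{dr}{V(r)}.$$

Apply Lemma 5 or Lemma 7. $\square$

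For other parameters, a leg can be much longer than $d$. We show instead that a long leg raises the states of many nodes.

*Theorem 2:* For every $\varepsilon>0$ and $W\ge1$,

$$T\le Cn\int_0^D\frac{dr}{V(\sqrt r)}\le2Cn\sqrt D.$$

*Proof:* Let $R$ be a power of two, larger than a suitable constant, and consider a leg with $R\le K<2R$. By (8), $\sum_{k<K}\sigma_k\ge K$. Hence at least $R/(2B)$ indices have $\sigma_k\ge1/2$. Among them we can select $c\sqrt R$ indices that are at least $R/(4B)$ and differ pairwise by at least $\sqrt R+1$.

For each selected $k$, there is a time $t\in[kh,(k+1)h]$ with $e_{p_k}(t)\ge c_0=1/(2h+2)$. These times are at least $hR/(4B)$ and at least $h\sqrt R$ apart. By (6), $a_{p_k}\le C/\sqrt R$ on $[t/2,t)$. For a small enough constant $c_1$, it follows that

$$e_{p_k}\ge c_0/2\quad\text{on }[t-c_1\sqrt R,\ t],$$

and these intervals are disjoint.

On such an interval, $x_{p_k}$ rises by at least $c_2\sqrt R$, where $c_2=c_0c_1/2$. Put $c_3=c_2/(4W)$. By Lemma 1, every node within $c_3\sqrt R$ hops of $p_k$ rises by at least $c_2\sqrt R/2$. All these states stay below $C_1R$ on the interval, since $x_{p_k}(t)\le2BR$. Thus the leg increases

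$$\Phi_R=\sum_{i\in\mathbb V}\min\{x_i,C_1R\}$$

by at least $cR\,V(c_3\sqrt R)$.

The function $\Phi_R$ is nondecreasing along the whole run and is at most $C_1Rn$. There are therefore at most $Cn/V(c_3\sqrt R)$ legs with $R\le K<2R$. Their total number of moves is at most

$$\frac{CnR}{V(c_3\sqrt R)}\le2Cn\int_{R/2}^R\frac{dr}{V(c_3\sqrt r)}.$$

By Lemma 4, only $R\le CD$ occurs. Sum over $R$, change variables, and use that $V$ is nondecreasing. This gives the stated integral. The legs of bounded length contribute $O(n)$ moves, which are absorbed because the integral is at least $1$. $\square$

## V. Worst-Case Examples and Applications

### A. A Corridor with a Slight Slope

*Theorem 3:* Fix $\varepsilon\ge1$ and $W>1$. For all large $n$, there is a tree with at most $n$ nodes, maximum degree three and weights in $[1,W]$, and a starting node, such that $T\ge cn^{3/2}$ under every tie-breaking rule.

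*Proof:* We may assume $W\le3/2$. Note that $h\le1$. For a large integer $N$, put

$$\delta=\frac{W-1}N,\qquad\rho=\frac4{\sqrt\delta},\qquad L=\lceil10\rho\rceil,\qquad M=\Bigl\lfloor\frac N{2L}\Bigr\rfloor.$$

Take a path $0,1,\dots,N$, called the spine. Give the edge between $i$ and $i+1$ the weight $w_i=W-(i+1)\delta$. Attach a pendant node to each of $L,2L,\dots,ML$ by an edge of weight $W$. The tree has at most $2N$ nodes, and both $L$ and $M$ are $\Theta(\sqrt N)$.

*Step 1: Order of visits.* Starting at $0$, the robot walks directly to $N$, since the next spine node always makes the unique best offer. When it later reaches the base of an unvisited pendant, at least $hN/2$ time has passed since it first reached $N$. All spine states are then at least $1-\exp(-hN/2)>1/2$, so the pendant makes the unique best offer. Hence the pendants are visited from right to left.

Fix a leg that starts at the pendant with base $b\ge2L$. We will show that the robot returns to $N$ during this leg.

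*Step 2: Differences of offers.* For $0<i<N$, let

$$y_i=(x_{i+1}+w_i)-(x_{i-1}+w_{i-1}).$$

Lemma 1 gives $y_i\le3$.

If a spine node $j$ has a visited pendant $o$, let $y'=(x_{j+1}+w_j)-(x_o+W)$. Then $y'\le3$, and

$$\dot y'\le-y'-2(W-w_j)\le-y'-2\delta.$$

Thus $y'<0$ for $t\ge\ln(2/\delta)$, and in particular for $t\ge\rho$. From then on, no visited pendant is a parent of its base.

Whenever $i-1\ge1$ has a parent on the spine,

$$e_{i-1}=x_i+w_{i-1}-x_{i-1}-(y_{i-1})_+.$$

Also, $e_{i+1}\le x_i+w_i-x_{i+1}$. Subtracting and using $w_{i-1}-w_i=\delta$, we get

$$\dot y_i\le(y_{i-1})_+-y_i-2\delta.\tag{13}$$

Put $\xi=i-b+2\rho-t$, and call the set $|\xi|<\rho$ the *window*. In the window we have $i-1>b-L$, and $i\ge b$ forces $t>\rho$. Therefore (13) holds throughout the window.

*Step 3: Initial values in the window.* Let $\Delta_i$ be the weighted distance from $i$ to the nearest pendant, visited or not. Let $t_0\le-hN/2$ be the time at which the robot first reached $N$. Define

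$$\psi_i(t)=\mathrm E\min\{\Delta_i,Z_{t-t_0}\}.$$

By (1), $\dot\psi_i+\psi_i\le\psi_j+w_{ij}$ for every neighbor $j$. Hence $\mathcal L(\psi-x)_i\le0$ on the spine, while $\psi_i=0$ on the pendants. Lemma 2 gives $x\ge\psi$ after $t_0$.

At $t=0$, the window is $b-3\rho<i<b-\rho$. For such $i$, the node $i-1$ is at most $0.4L$ hops from $b$, so $p_0$ is a nearest pendant to it. Since $\Delta_{i-1}=O(\sqrt N)$, Chebyshev's inequality gives $x_{i-1}(0)\ge\Delta_{i-1}-1$ for large $N$. Since $x_{p_0}(0)=0$, Lemma 1 gives $x_{i+1}(0)\le\Delta_{i-1}-w_{i-1}-w_i$. Consequently,

$$y_i(0)\le1-2w_{i-1}\le-1.$$

*Step 4: A moving barrier.* Define $\bar y_i(t)=\frac\delta4(\xi^2-7)$. Then

$$(\bar y_{i-1})_+-\bar y_i-2\delta\le\frac\delta4\bigl((\xi-1)^2-\xi^2+7\bigr)-2\delta=-\frac{\delta\xi}2=\dot{\bar y}_i.$$

We claim that, throughout the leg,

$$y_i\le\bar y_i\qquad(0<i<N).\tag{14}$$

Outside the window, $\bar y_i\ge4-7\delta/4\ge3$, so (14) holds. Inside the window at $t=0$, it holds by Step 3. Now use induction on $i$, starting with the nodes that are never in the window. If (14) holds for $i-1$, then (13) gives $\frac d{dt}(y_i-\bar y_i)\le-(y_i-\bar y_i)$ inside the window. This proves (14) for $i$.

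*Step 5: The robot stays ahead of the barrier.* Give each spine node its index as coordinate, and each pendant the index of its base minus one. Let $P_k$ be the coordinate of $p_k$, and put

$$\xi_k=P_k-b+2\rho-(k+1)h.$$

Then $\xi_0\ge0$. Suppose that $\xi_k\ge0$ and $p_k\ne N$.

- If $\xi_k\ge2$, then $\xi_{k+1}\ge\xi_k-1-h\ge0$.
- If $\xi_k<2$, the next move increases the coordinate. This is automatic at a pendant. At a spine node, (14) gives $y_{p_k}<0$ at the time of the move, and Step 2 rules out a move to a pendant. Hence $\xi_{k+1}=\xi_k+1-h\ge0$.

The coordinate therefore stays above $b-2\rho>b-L$ until the robot reaches $N$. The leg is finite and ends at the pendant with base $b-L$, so the robot does reach $N$. Each of these $M-1$ legs has at least $N/2$ moves. Taking $N=\lfloor n/2\rfloor$ proves the theorem. $\square$

*Remark 1:* Informally, the news that a pendant has been visited travels along the corridor at unit speed. The distance to the next pendant arrives about $L$ time units later. Between these two fronts, the pointers lead toward lighter edges and away from every unvisited node. A robot that is at least as fast as the fronts is carried along with them. The fronts spread over a width of order $\sqrt N$, which dictates the spacing $L$ and hence the exponent $3/2$.

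### B. A Graph with Nested Returns

The known lower bounds for nearest neighbor tours [7], [8], [12] rely on exact distance comparisons, which the robot of Definition 1 need not respect. The following recursion is in the spirit of [8], [15], but tolerates a constant factor.

*Theorem 4:* Fix $\varepsilon>0$. For all large $n$, there is a graph with at most $n$ nodes and unit weights on which some starting node and some resolution of ties give $T\ge cn\log n$.

*Proof:* By Lemma 7, every leg has $K\le C_0d$, where $C_0\ge1$. Fix an integer $q\ge8C_0$. For integers $\nu\ge q$, we define blocks $\mathcal A(\nu)$ and $\mathcal B(\nu)$. Each has a spine of $\nu$ nodes. A block $\mathcal B$ also has a *terminal*, adjacent to its first spine node. Blocks are concatenated by joining their spines with an edge.

For $\nu<q^2$, the block $\mathcal A(\nu)$ is the path $1,\dots,\nu$. The block $\mathcal B(\nu)$ is the cycle $1,\dots,\nu,\nu',\dots,1'$, with spine $1,\dots,\nu$ and terminal $1'$. For $\nu\ge q^2$, put $\mu=\lfloor\nu/q\rfloor$ and define:

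- $\mathcal A(\nu)$ is $\mathcal A(\nu-\mu)$ followed by $\mathcal B(\mu)$.
- $\mathcal B(\nu)$ is $\mathcal A(\mu)$ followed by $\mathcal B(\nu-\mu)$. Its terminal is a new pendant at the first spine node.

Note that $C_0(\mu+2)<\nu-\mu$. The graph is a block $\mathcal A$ followed by one more spine node, and the robot starts at its first node. The *exit* of a block is the spine node just after it.

We claim that, once the robot first enters a block, ties can be resolved so that it finishes the block before visiting any other new node. Moreover, in a block $\mathcal B$ the terminal comes last, and after a block $\mathcal A$ the next new node is the exit. For $\nu<q^2$, the robot simply follows the path or the cycle. For larger $\nu$, induction takes the robot through both parts and leaves it at the terminal of the second part.

In $\mathcal A(\nu)$, the exit is now at most $\mu+1$ hops away. Any other new node lies beyond the exit or requires passing the first spine node, which is at least $\nu-\mu$ hops away. Since $K\le C_0d$, the next new node is the exit.

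In $\mathcal B(\nu)$, the block's own terminal is at most $\mu+2$ hops away, and the exit is at least $\nu-\mu$ hops away. The robot must therefore go to the first spine node. A block $\mathcal B$ never begins a larger block, so the terminal is the only unvisited neighbor of that node, and the robot takes it. This proves the claim.

In both cases the final leg has at least $\mu$ moves, and these legs are distinct for different blocks. Their total is at least $S(\nu)$, where $S(\nu)=0$ for $\nu<q^2$, and otherwise

$$S(\nu)=S(\mu)+S(\nu-\mu)+\mu.$$

We have $\mu\ge\nu/(2q)$ and $\mu\log_2\mu+(\nu-\mu)\log_2(\nu-\mu)\ge\nu\log_2\nu-\nu$. Induction gives

$$S(\nu)\ge\frac{\nu}{2q}\log_2\frac{\nu}{q^2}.$$

There is at most one extra node per spine node, so the graph has at most $2\nu+1$ nodes. $\square$

### C. The Critical Gain

Let $T^*(n)$ be the largest cover time over connected graphs with at most $n$ nodes and weights in $[1,W]$, over starting nodes, and over resolutions of ties. Theorems 1–4 together give the main result.

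*Theorem 5:* For fixed $\varepsilon>0$ and $W\ge1$, as $n\to\infty$,

$$T^*(n)=\begin{cases}\Theta(n\log n),&\varepsilon<1\ \text{ or }\ W=1,\\[2pt]\Theta(n^{3/2}),&\varepsilon\ge1\ \text{ and }\ W>1.\end{cases}$$

*Remark 2:* The slow behavior requires narrow passages. Suppose that $V(r)\ge\kappa r^2$ for $r\le D$, with $\kappa>0$ fixed. This holds for an obstacle-free square pixel map with four or eight neighbors. Then Theorem 2 gives $T=O(n\log n)$ at every fixed gain, and Theorem 1 gives $T=O(n)$ if $\varepsilon<1$ or $W=1$.

## VI. Conclusions

A robot steered by biased min-consensus completes its coverage without waiting for convergence. For bounded weights, a time constant shorter than the duration of one move gives the same worst-case order as exact replanning. With equal weights, any fixed time constant does so. In all other cases the worst-case cover time has order $n^{3/2}$. The constants obtained here are not uniform as $\varepsilon$ increases to $1$, and we have not determined the cover time when $\varepsilon$ approaches $1$ with $n$. Teams of robots are also left open.

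## References

[1] Y. Zhang and S. Li, "From simplicity to complexity based on consensus: A case study," arXiv:1610.09482, 2016.

[2] Y. Mo, S. Dasgupta, and J. Beal, "Robustness of the adaptive Bellman–Ford algorithm: Global stability and ultimate bounds," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] J. Miller, M. Bianchi, and F. Dörfler, "Convergence and robustness bounds for distributed asynchronous shortest-path," arXiv:2507.07263, 2025.

[4] Y. Mo and H. Wang, "The distributed biased min-consensus protocol revisited: Pre-specified finite time control strategies and small-gain based analysis," arXiv:2405.08599, 2024.

[5] Y. Mo, J. Qin, and S. Dasgupta, "Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm," arXiv:2607.26424, 2026.

[6] "An early termination strategy for the distributed biased min-consensus protocol under disturbances," arXiv:2509.19832, 2025.

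[7] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II, "An analysis of several heuristics for the traveling salesman problem," *SIAM J. Comput.*, vol. 6, pp. 563–581, 1977.

[8] C. A. J. Hurkens and G. J. Woeginger, "On the nearest neighbor rule for the traveling salesman problem," *Oper. Res. Lett.*, vol. 32, pp. 1–4, 2004.

[9] D. J. Aldous, "The nearest unvisited vertex walk on random graphs," arXiv:1912.13175.

[10] R. E. Korf, "Real-time heuristic search," *Artif. Intell.*, vol. 42, pp. 189–211, 1990.

[11] S. Koenig, B. Szymanski, and Y. Liu, "Efficient and inefficient ant coverage methods," *Ann. Math. Artif. Intell.*, vol. 31, pp. 41–76, 2001.

[12] D. Pritchard, "Nearest neighbor network traversal," arXiv:cs/0702114, 2007.

[13] L. Q. Thuan and M. K. Camlibel, "Continuous piecewise affine dynamical systems do not exhibit Zeno behavior," *IEEE Trans. Autom. Control*, vol. 56, pp. 1932–1936, 2011.

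[14] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, pp. 153–201, 1986.

[15] R. Fritsch, "Online graph exploration on trees, unicyclic graphs and cactus graphs," *Inf. Process. Lett.*, vol. 168, 2021.
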